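\documentclass[10pt,a4paper]{article}

\usepackage{amssymb,amsmath}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{On the Relay Power Needed to Approach the Cut-Set Bound\\
in Gaussian Mesh Networks with No Direct Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how fast the capacity of a Gaussian mesh network approaches the cut-set bound as the relay power $P$ grows. The network has one source of fixed power, $K\geq2$ full-duplex relays, and a destination that hears only the relays. Each relay hears the source and all other relays, and the gains between relays are fixed and reciprocal. For $K\geq4$ and almost all gains, we show that the gap to the bound is of exact order $P^{-K/(K-1)}$. If the gains between relays factor as $f_{ij}=a_ia_j$, which is always so for $K\leq3$, the gap is of order $P^{-2}$ up to a power of $\log P$, whatever the number of relays. If they do not factor, it is at least of order $P^{-4/3}$. By comparison, compress-and-forward with Gaussian quantization leaves a gap of order at least $P^{-1/K}$. The converse holds for all codes, with any amount of interaction among the relays. The exponent $2$ is achieved by a strategy in which the relays decode jointly by adding linearized log-likelihood ratios over the air.
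\end{abstract}

\section{Introduction}
In a mesh network, a battery powered client is helped by relays that have far more power than it has. Ong and Motani \cite{ongmotani} showed that, as the relay powers go to infinity, the compress-and-forward strategy \cite{kramer} approaches the rate $C_\infty$ of the cut around the source. They also found numerically that a single relay needs only moderate power to get close to this limit. Their computations do not say how much power several relays need, or whether the answer depends on how the relays are placed relative to one another.

We address this question when the destination is out of the range of the source. The destination then has no observation of its own to contribute, so the message can be decoded inside the mesh. With one relay, decode-and-forward attains $C_\infty$ at finite power. With two or more, no relay can decode at that rate alone. The relays must pool their observations over the same medium in which they are listening to the source. We write $\Delta(P)$ for the difference between $C_\infty$ and the capacity at relay power $P$.

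For $K\geq2$ full-duplex relays with fixed, positive gains that are reciprocal between relays, we obtain the following results.
\begin{enumerate}
\item We prove that $\Delta(P)=\Omega(P^{-2r/(2r-1)})$, where $r$ is the largest rank of the gain matrix between two disjoint sets of relays. In particular, no finite power attains $C_\infty$.
\item We prove that $\Delta(P)=O(P^{-K/(K-1)})$, and that this order is exact for $K=2$ and for almost all gains when $K\geq4$.
\item We prove that $\Delta(P)=P^{-2+o(1)}$ if and only if the gains between relays factor. The rate loss of the strategy used here is the \emph{square} of the quantization distortion, up to logarithmic factors.
\item We evaluate the exponent for relays in the plane under the two path loss models of \cite{ongmotani}. It is $4/3$ for four relays at the corners of a square, and $2$ for four relays at the corners and the center of an equilateral triangle.
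\end{enumerate}

For general Gaussian relay networks, the capacity is known to within a constant \cite{adt}\cite{nnc}, which does not resolve a vanishing gap. The closest converses concern relays that do not interact. Wu \emph{et al.} \cite{wbo} showed that a single relay with a finite-rate link to the destination cannot attain $C_\infty$ when there is a direct link, and Bai \emph{et al.} \cite{bai} rederived this using couplings of bounded mutual information. El Gamal \emph{et al.} \cite{egn} improved on the cut-set bound for the Gaussian single relay channel with nonzero gains. Two relays that cannot hear each other are treated in \cite{wops}\cite{gunduz}. For two receivers joined by bidirectional digital links, Farsani and Yu \cite{farsani} give a new outer bound, whose Gaussian consequences for independent noises are constant-gap results. Exposito \emph{et al.} \cite{exposito} give an interactive strategy for three full-duplex receivers. As far as we know, the order of $\Delta(P)$ for the present network does not follow from these works.

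Section~\ref{sec:model} gives the model. Section~\ref{sec:coupling} proves a theorem on couplings, from which Section~\ref{sec:upper} derives the converse. Section~\ref{sec:rates} describes two coding strategies. We combine the bounds in Section~\ref{sec:gap}, apply them to relay placement in Section~\ref{sec:position}, and list what remains open in Section~\ref{sec:conclusions}.

\section{Channel Model}\label{sec:model}
Node $0$ is the source, $\cR=\{1,\dots,K\}$ is the set of relays, with $K\geq2$, and node $d$ is the destination. The received signals are
\begin{equation}\label{eq:model}
Y_j=g_jX_0+\sum_{i\in\cR}f_{ji}X_i+Z_j\quad(j\in\cR),\qquad
Y_d=\sum_{i\in\cR}f_{di}X_i+Z_d .
\end{equation}
The noises are independent $\mathcal{N}(0,1)$. The amplitude gains are known to all nodes and satisfy $g_j>0$, $f_{dj}>0$, $f_{jj}=0$, and $f_{ij}=f_{ji}>0$ for distinct relays $i,j$. The source encodes a uniform message $M$, and the input of relay $j$ at time $t$ is a function of $Y_j^{t-1}$. The expected average power is at most $1$ at the source and at most $P$ at each relay. We denote the capacity by $C(P)$ and put
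\begin{equation}
\gamma=\sum_{j\in\cR}g_j^2,\qquad C_\infty=\tfrac12\log(1+\gamma),\qquad \Delta(P)=C_\infty-C(P).
\end{equation}

Logarithms are natural, and $P$ is large. Implied constants depend only on $K$ and the gains. A signal without a time index is a whole block. We write $|\cdot|$ for the Euclidean norm, $\Var U=E|U-EU|^2$, and $[\cdot]$ for coordinatewise rounding to the nearest integer.

Relay $j$ can form
\begin{equation}\label{eq:shares}
S_j=g_jY_j-\Big(\sum_{k\in\cR}g_kf_{kj}\Big)X_j,\qquad\text{and then}\qquad
S\triangleq\sum_{j\in\cR}S_j=\gamma X_0+\sum_{j\in\cR}g_jZ_j
\end{equation}
regardless of what the relays send. The channel from $X_0$ to $S$ has capacity $C_\infty$. Over $n$ uses, its information density for a standard Gaussian input is
\begin{equation}\label{eq:density}
\imath(x;s)=nC_\infty+\langle x,s\rangle-\frac{\gamma|x|^2}{2}-\frac{|s|^2}{2(1+\gamma)} .
\end{equation}

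Let $F=(f_{ij})_{i,j\in\cR}$, and let $F_{\cA\cB}$ be its submatrix with rows $\cA$ and columns $\cB$. We use three definitions.
\begin{itemize}
\item The \emph{cross rank} $r$ is the largest rank of $F_{\cA\cB}$ over disjoint $\cA,\cB\subset\cR$. Thus $1\leq r\leq K/2$.
\item $F$ \emph{factors} if there are $a_j>0$ with $f_{ij}=a_ia_j$ for all $i\neq j$.
\item For even $K$, $F$ is \emph{generic} if $r=K/2$. For odd $K$, $F$ is \emph{generic} if, for some relay $j$, there are two partitions $(\cA,\cB)$ of $\cR\setminus\{j\}$ into equal halves, each with $F_{\cA\cB}$ invertible, that give different values of
\begin{equation}\label{eq:sigma}
\sigma=F_{j\cB}F_{\cA\cB}^{-1}F_{\cA j}.
\end{equation}
\end{itemize}
Since $F$ is symmetric, exchanging $\cA$ and $\cB$ leaves $\sigma$ unchanged.

\section{Weak Couplings of Independent Vectors}\label{sec:coupling}
The converse will introduce a slight dependence between one relay and the rest of the network, in order to increase $E|S|^2$. The following theorem says how large an increase can be bought with little mutual information. Couplings under an information constraint are also studied in \cite{bai}\cite{aras}. The choice of the matrix $L$ in the proof is Lewis's maximal determinant argument \cite{lewis}.

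\begin{thm}\label{thm:coupling}
Let $U,W,N$ be independent random vectors in $\mathbb{R}^n$ with finite second moments, where $h(U)$ is finite and $N$ is standard Gaussian. Let $\eps>0$ with $\eps^4\leq1/4$, and put
\begin{equation}
\Theta=h(U\,|\,U+W+\eps N)+h(W+\eps N)-2n\log\eps .
\end{equation}
There is a coupling $(U',W')$ of the laws of $U$ and $W$ such that $I(U';W')\leq n\eps^4$ and
\begin{equation}
E|U'+W'|^2-E|U+W|^2\geq\eps^4\big(\Theta-4n-\Var(U+W)\big).
\end{equation}
\end{thm}

\emph{Proof:} For a square integrable vector $U$, let $\cK(U)$ be the set of matrices $E[U\Gamma^\top]$ over all couplings of $U$ with a standard Gaussian $\Gamma\in\mathbb{R}^n$. This set is compact and convex. It is closed under right multiplication by orthogonal matrices, and hence by contractions. Define $w(U)=\max_{\Xi\in\cK(U)}\tr\Xi$. Then $w(DU)=\max_{\Xi\in\cK(U)}\tr(D\Xi)$ for any matrix $D$, so $w(DU)\leq w(U)$ if $D$ is a contraction. Also, $w(N)=n$, and $w$ is subadditive for arbitrarily dependent summands. Talagrand's inequality \cite{talagrand} states that $\min E|U-\Gamma|^2$ over couplings is at most twice the relative entropy of $U$ with respect to $\Gamma$. Expanding both sides gives
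\begin{equation}\label{eq:talagrand}
h(U)\leq w(U)+\tfrac n2\log(2\pi/e)\leq w(U)+n/2 .
\end{equation}

Our $U$ has a density. So for each $x\neq0$, some $\Xi\in\cK(U)$ has $x^\top\Xi\neq0$. By polar decomposition, $(\Xi\Xi^\top)^{1/2}\in\cK(U)$, and an average of finitely many such matrices is positive definite. Hence the determinant is maximized over $\cK(U)$ at a positive definite matrix $L$. Differentiating along the segment from $L$ to any $\Xi\in\cK(U)$ gives $\tr(L^{-1}\Xi)\leq n$, that is, $w(L^{-1}U)\leq n$. Put $\kappa=w(LW)$.

We first bound $\Theta$ in terms of $\kappa$. Let $\Pi$ be the projection onto the eigenspaces of $L$ with eigenvalues above $\eps$, and let
\[
A=\eps^{-1}\Pi+(I-\Pi)L^{-1},\qquad B=\eps^{-2}A^{-1},\qquad G=U+W+\eps N .
\]
The matrices $\eps\Pi L^{-1}$, $\eps^2BL^{-1}$ and $\eps B$ are contractions. Since
\[
AU-\eps^{-1}\Pi G=(I-\Pi)L^{-1}U-\eps^{-1}\Pi W-\Pi N,
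\]
inequality \eqref{eq:talagrand} gives
\begin{align*}
h(U|G)+\log\det A&\leq h(AU-\eps^{-1}\Pi G)\leq\kappa/\eps^2+5n/2,\\
h(W+\eps N)+\log\det B&=h(BW+\eps BN)\leq\kappa/\eps^2+3n/2 .
\end{align*}
Adding these, we get $\Theta\leq2\kappa/\eps^2+4n$.

Now take a coupling $(U,\Gamma)$ with $E[U\Gamma^\top]=L$, and a coupling $(W,\Gamma')$ with $E[W\Gamma'^\top]=\Xi$ and $\tr(L\Xi)=\kappa$. Make $(\Gamma,\Gamma')$ jointly Gaussian with cross-covariance $\eps^2I$. Given this pair, draw $U'$ from $\Gamma$ and $W'$ from $\Gamma'$ independently, using the two couplings. Then
\[
I(U';W')\leq-\tfrac n2\log(1-\eps^4)\leq n\eps^4 .
\]
Expand $E[U|\Gamma]$ and $E[W|\Gamma']$ in Hermite polynomials. Their parts of degree one are $L\Gamma$ and $\Xi\Gamma'$, and the parts of degree $k$ contribute to the covariance with weight $\eps^{2k}$. By the Cauchy--Schwarz inequality,
\[
E\langle U',W'\rangle-\langle EU,EW\rangle\geq\eps^2\kappa-\eps^4\sqrt{\Var U\,\Var W}\geq\eps^2\kappa-\tfrac12\eps^4\Var(U+W).
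\]
Doubling this and using the bound on $\Theta$ completes the proof. \done

\section{Capacity Upper Bounds}\label{sec:upper}
Throughout this section, we fix $\eps>0$ with $\eps^4\leq1/4$ and a code of length $n$ with
\begin{equation}\label{eq:good}
I(M;Y_d)\geq n(C_\infty-\eps^4).
\end{equation}
By Fano's inequality, such a code exists whenever $\eps^4>\Delta(P)$. With $N$ an independent standard Gaussian vector, define
\begin{equation}
G=S+\eps N,\quad T_j=([X_j],[Y_j]),\quad u_j=h(Y_j|G,M),\quad v_j=h(Y_j|T_j,G,M).
\end{equation}
We bound $u_j+v_j$ from above using \eqref{eq:good}, and from below using the interference between the relays.

We say that one variable \emph{locates} a vector $Q$ of dimension $O(n)$ if some function of it estimates $Q$ with total mean squared error $O(n)$. By the maximum entropy bounds, the conditional entropy of $[Q]$ and the conditional differential entropy of $Q$ are then at most $O(n)$.

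By causality, the map from the noises to the outputs, for a fixed message, is a triangular bijection that preserves Lebesgue measure. In particular, $h(Y_\cR|M)=\frac{Kn}2\log2\pi e$, and so
\begin{equation}\label{eq:total}
h(Y_\cR|G,M)=h(Y_\cR|M)-\tfrac n2\log(1+\gamma/\eps^2)\geq n\log\eps-O(n).
\end{equation}
The map $Y_j\mapsto S_j/g_j$ is a bijection of the same kind. The differential entropies below are finite, because second moments and $h(Y_\cR|M)$ are finite, and each auxiliary variable carries finite information about the outputs.

\subsection{One Relay Against the Rest}
\begin{lem}\label{lem:one}
For every $j\in\cR$, we have $u_j+v_j\leq\frac n2\log P+2n\log\eps+O(n)$.
\end{lem}

\emph{Proof:} We first make $Y_j$ independent of the other outputs $Y_{-j}=(Y_{\cR\setminus\{j\}},Y_d)$, by a Gaussian decoupling of Hubbard--Stratonovich type. Write the vector of all noises as $Z=\alpha+\beta$, where the block of $\alpha$ at node $j$ is $Y_j$ and its block at each other receiver $k$ is $-f_{kj}X_j$. By \eqref{eq:model}, $\alpha$ is a function of $Y_j$, and $\beta$ is a function of $(M,Y_{-j})$. Let
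\[
V=\alpha-\beta+N'=2\alpha-Z+N',
\]
with $N'$ a new standard Gaussian vector. Given $M$, the joint density of the outputs and $V$ is proportional to
\[
e^{-|\alpha+\beta|^2/2-|v-\alpha+\beta|^2/2}
=e^{-|v|^2/2}\;e^{-|\alpha|^2+\langle v,\alpha\rangle}\;e^{-|\beta|^2-\langle v,\beta\rangle}.
\]
So $Y_j$ and $Y_{-j}$ are independent given $(M,V)$.

Next we change the joint law while keeping the decoder's marginal, in the spirit of Sato's bound \cite{sato}. Let $\mu$ be the true law of $(M,Y_\cR,Y_d)$, and construct $\mu'$ as follows. Draw $(M,V)$ from its true law. Draw $(S_j,S-S_j)$ from the coupling that Theorem~\ref{thm:coupling} gives for their conditional laws, chosen measurably in $(M,V)$. Finally, draw $Y_j$ given $(M,V,S_j)$ and $Y_{-j}$ given $(M,V,S-S_j)$ independently from their true conditional laws.

The laws of $(M,Y_j)$ and $(M,Y_{-j})$ are unchanged, and therefore so are $I(M;Y_d)$ and $E\langle X_0,S\rangle$. Moreover, $D(\mu'\|\mu)\leq n\eps^4$. As $E\Var(S|M,V)\leq\gamma n$, the second moment of $S$ increases by at least $\eps^4(\bar\Theta-4n-\gamma n)$, where
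\begin{equation}
\bar\Theta=h(S_j|G,V,M)+h(G|Y_j,V,M)-2n\log\eps .
\end{equation}

Let $\pi$ be the law of the outputs when the relays follow the code but the source sends i.i.d.\ $\mathcal{N}(0,1)$ symbols. Subtracting the relay signals from the outputs is a bijection, so the log-density of $\mu$ with respect to $\mu_M\times\pi$ is $\imath(X_0;S)$. Its mean under $\mu$ is $nC_\infty+\gamma(E|X_0|^2-n)/(2+2\gamma)\leq nC_\infty$. Hence, by \eqref{eq:density},
\begin{align*}
I(M;Y_d)\leq D(\mu'\|\mu_M\times\pi)&=D(\mu'\|\mu)+E_{\mu'}\,\imath(X_0;S)\\
&\leq n\eps^4+nC_\infty-\frac{\eps^4(\bar\Theta-4n-\gamma n)}{2(1+\gamma)} .
\end{align*}
Comparing with \eqref{eq:good} gives $\bar\Theta\leq(8+5\gamma)n$.

It remains to remove $V$. Since $T_j$ locates $V$, both $I(V;Y_j|T_j,G,M)$ and $I(V;G|Y_j,M)$ are at most $h(V|T_j)-h(N')=O(n)$. Therefore
\begin{align*}
v_j&\leq h(Y_j|G,V,M)+O(n)=h(S_j|G,V,M)+O(n),\\
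u_j&=h(Y_j|M)-h(G|M)+h(G|Y_j,M)\leq\tfrac n2\log P+h(G|Y_j,V,M)+O(n).
\end{align*}
The last step uses the power constraints and $h(G|M)=\frac n2\log2\pi e(\gamma+\eps^2)$. Adding the two lines proves the lemma. \done

\subsection{Two Groups of Relays}
\begin{lem}\label{lem:two}
Let $\cA,\cB\subset\cR$ be disjoint, with $F_{\cA\cB}$ square and invertible. Then
\begin{equation}\label{eq:two}
n\log\eps-\sum_{i\in\cB}v_i-O(n)\;\leq\;h(Y_{\cR\setminus\cB}|G,M)\;\leq\;\sum_{k\in\cA}u_k+O(n).
\end{equation}
\end{lem}

\emph{Proof:} The variables $(M,Y_{\cR\setminus\cB}^{t-1},Y_{\cA,t})$ determine $F_{\cA\cB}X_{\cB,t}+Z_{\cA,t}$. They therefore determine all inputs and outputs at time $t$ up to mean squared error $O(1)$.

In particular, $(M,Y_{\cR\setminus\cB})$ locates $(X_i,Y_i)$ for $i\in\cB$, and so $h(Y_i|Y_{\cR\setminus\cB},G,M)\leq v_i+O(n)$. Together with \eqref{eq:total}, this gives the first inequality.

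For the second, expand $h(Y_{\cR\setminus\cB}|G,M)$ in time order, taking the relays in $\cA$ first at each time. The terms for $\cA$ sum to at most $h(Y_\cA|G,M)\leq\sum_{k\in\cA}u_k$. By the observation above, each remaining term is at most $O(1)$. \done

\begin{thm}\label{thm:converse}
Consider the network \eqref{eq:model} with cross rank $r$. Then $\Delta(P)=\Omega(P^{-2r/(2r-1)})$. If $F$ is generic, then $\Delta(P)=\Omega(P^{-K/(K-1)})$.
\end{thm}

\emph{Proof:} It suffices to prove these lower bounds for every $\eps^4\leq1/4$ for which \eqref{eq:good} can be met. Choose disjoint $\cA,\cB$ of size $r$ with $F_{\cA\cB}$ invertible. Applying Lemma~\ref{lem:two} to $(\cA,\cB)$ and to $(\cB,\cA)$ gives
\[
\sum_{k\in\cA\cup\cB}(u_k+v_k)\geq2n\log\eps-O(n).
\]
By Lemma~\ref{lem:one}, $r\log P+(4r-2)\log\eps\geq-O(1)$. This is the first claim, and it includes the second when $K$ is even.

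Now let $K$ be odd and $F$ generic. Take the relay $j$ and one of the two partitions $(\cA,\cB)$ from the definition. From $(M,Y_\cA)$ we can compute $F_{\cA\cB}X_\cB+F_{\cA j}X_j+Z_\cA$. Multiplying by $F_{j\cB}F_{\cA\cB}^{-1}$ shows that $(M,Y_\cA)$ locates $F_{j\cB}X_\cB+\sigma X_j$, and hence $Y_j+\sigma X_j$. The latter is a function of $Y_j$, so
\[
I(Y_j;Y_\cA|G,M)\geq H_\sigma-O(n),\qquad\text{where }H_\sigma=H([Y_j+\sigma X_j]\,|\,G,M).
\]
Since $\cR\setminus\cB=\cA\cup\{j\}$, the first inequality in \eqref{eq:two} yields
\begin{equation}\label{eq:odd}
\sum_{k\in\cA}u_k+u_j+\sum_{i\in\cB}v_i-H_\sigma\geq n\log\eps-O(n).
\end{equation}
Let $\sigma'\neq\sigma$ be the value for the other partition. The two rounded combinations together locate $(X_j,Y_j)$, so
\[
H_\sigma+H_{\sigma'}\geq H(T_j|G,M)-O(n)=u_j-v_j-O(n).
\]
Summing \eqref{eq:odd} over the two partitions, each in both orders, and halving, we obtain
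\[
\sum_{k\in\cR}(u_k+v_k)\geq2n\log\eps-O(n).
\]
Lemma~\ref{lem:one} now gives $\frac K2\log P+(2K-2)\log\eps\geq-O(1)$, as required. \done

\section{Achievable Rates}\label{sec:rates}
\subsection{Computing Sums over the Air}
Both strategies use many blocks of length $n$, where $n\to\infty$ with $P$ fixed. While the source sends a block, the relays decode the previous one. They reserve a fraction $O(1/\log P)$ of the block for passing the decoded messages to the destination, one relay at a time. We analyze each decoding step assuming that the earlier ones were correct.

The nodes share randomness, which can be fixed at the end. The relay inputs will be bounded in amplitude by $\sqrt P$. The source power will be at most $1+o(1)$ with high probability. Otherwise the source stays silent and an error is counted, and $o(n)$ extra silent channel uses restore its constraint.

Relay $j$ quantizes $S_j$ with a step $\eps\leq1$ and a fresh shared dither $D_j$, uniform on the unit cube:
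\begin{equation}
Q_j=[S_j/\eps+D_j],\qquad \hat S_j=\eps(Q_j-D_j),\qquad E_j=S_j-\hat S_j .
\end{equation}
The coordinates of the errors $E_j$ are i.i.d.\ uniform on $[-\eps/2,\eps/2]$, and are independent of the codebooks and of all signals in the block being quantized. Each $S_j$ may have power of order $P$, but their sum has power $O(1)$. The following form of linear hashing \cite{kornermarton}\cite{krithivasan} and compute-and-forward \cite{nazer} pays only for the sum.

\begin{lem}\label{lem:sum}
Fix $b,b'>0$. Suppose that a receiver observes $y=\sum_ic_i+z\in\mathbb{R}^m$, where transmitter $i$ may choose any $c_i\in[0,b\sqrt P]^m$, the noise $z$ does not depend on these choices, and $|z|^2\leq b'm$ with high probability as $m\to\infty$. Transmitter $i$ holds an integer vector $q_i$. Suppose that the receiver has a list $\mathcal{L}$ which, with high probability, contains $\sum_iq_i$ and satisfies $\log|\mathcal{L}|\leq m(\frac12\log P-c_0)$, for a suitable constant $c_0=c_0(b,b')$. Then it can recover $\sum_iq_i$ with high probability.
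\end{lem}

\emph{Proof:} Let $\Phi$ be a fresh shared matrix with $m$ rows and i.i.d.\ entries uniform on $\mathbb{R}/\mathbb{Z}$. Transmitter $i$ sends $b\sqrt P\,(\Phi q_i\bmod1)$. The receiver looks for $q\in\mathcal{L}$ such that $\Phi q$ is within distance $\sqrt{b'm/(b^2P)}$ of $y/(b\sqrt P)$ on the torus. The true sum passes with high probability. For any other $q$, the point $\Phi(q-\sum_iq_i)$ is uniform, so $q$ passes with probability at most $(2\pi eb'/(b^2P))^{m/2}$. The union bound finishes the proof. \done

In our applications, $z$ consists of receiver noise and the current source signal.

\subsection{Dividing the Decoding Among the Relays}
In the first strategy, each relay collects the sum $S$ on one $K$-th of the block. This is the reduce-scatter operation of parallel computing (see \cite{zhousun} for wired networks), carried out over the air.

\begin{thm}\label{thm:divide}
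For the network \eqref{eq:model}, $\Delta(P)=O(P^{-K/(K-1)})$.
\end{thm}

\emph{Proof:} Choose $e_1,\dots,e_K\in\mathbb{R}^{K-1}$ such that any $K-1$ of them are linearly independent. Suppose that relay $i$ has a number $c_{ik}$ for each $k\neq i$. Over $K-1$ channel uses, it sends the unique $x_i\in\mathbb{R}^{K-1}$ with
\[
f_{ki}\langle e_k,x_i\rangle=c_{ik}\qquad\text{for all }k\neq i .
\]
Relay $k$ takes the inner product of its received vector with $e_k$, and gets $\sum_{i\neq k}c_{ik}$ plus noise of bounded power. Thus $K-1$ channel uses give one use of each of $K$ channels of the kind in Lemma~\ref{lem:sum}, with $b$ a small constant.

The source splits its block into $K$ equal segments, each carrying an independent Gaussian codeword. On segment $k$, the vector
\[
\tilde S=S_k+\sum_{i\neq k}\hat S_i=S-\sum_{i\neq k}E_i
\]
has norm $O(\sqrt n)$ with high probability. Relay $k$ can therefore confine $\sum_{i\neq k}Q_i$ to a ball containing $O(1/\eps)^{n/K}$ integer points. By Lemma~\ref{lem:sum}, it recovers $\tilde S$ provided that
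\[
\frac1K\Big(\log\frac1\eps+O(1)\Big)\leq\frac{1-O(1/\log P)}{K-1}\Big(\frac12\log P-c_0\Big).
\]
This holds with $\eps^2=O(P^{-K/(K-1)})$. The channel from $X_0$ to $\tilde S$ is memoryless, with independent additive noise of variance at most $\gamma+K\eps^2/12$. Relay $k$ can thus decode its segment at any rate below
\[
\frac12\log\Big(1+\frac{\gamma^2}{\gamma+K\eps^2/12}\Big)=C_\infty-O(\eps^2).
\]
\done

\subsection{Joint Decoding by Linearization}
When $F$ factors, all relays can learn $S$ simultaneously, though only to accuracy $\eps\approx P^{-1/2}$. Decoding from this estimate would lose a rate of order $\eps^2$. However, the estimate gives the relays a common point at which to linearize a log-likelihood ratio, and each relay can compute its own share of the first order correction. We use a code for which few such corrections are needed. It combines multilevel coding \cite{imai} with a short random inner code whose rate is slightly above $C_\infty$.

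\begin{thm}\label{thm:linear}
For the network \eqref{eq:model}, if $F$ factors, then $\Delta(P)=O(P^{-2}\log^{11}P)$.
\end{thm}

\emph{Proof:} Let relay $i$ send $c_i/a_i$. Relay $k$ divides its received signal by $a_k$ and adds $c_k$, which gives $\sum_{i\in\cR}c_i$ plus noise of bounded power. By Lemma~\ref{lem:sum}, all relays can compute the same sums at once, with a total budget of $\frac12\log P-O(1)$ nats per source symbol.

\emph{The code.} With $c\geq1$ a large constant, set
\[
\eps=cP^{-1/2},\quad t=\lceil\log P\rceil,\quad\nu=t^3,\quad\ell=12t^2,\quad\theta=2/t,\quad J=\lceil e^{\nu C_\infty-\ell/3}\rceil .
\]
Split the block into frames of length $\nu$. For each frame, draw an independent codebook $\mathcal{C}$ of $2^\ell J\geq e^{\nu C_\infty+\ell/3}$ standard Gaussian words. The word sent is indexed by $B=(B_1,\dots,B_{\ell+1})\in\{0,1\}^\ell\times\{1,\dots,J\}$. Across the frames, each level $B_i$ carries its own outer random code with i.i.d.\ uniform symbols. The levels are decoded in order. Below, $X_0$, $S$ and $E_j$ refer to one frame.

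Let $\varrho$ be the largest norm of a word in $\mathcal{C}$. Since $Ee^{\varrho^2/4}\leq2^\ell J\,2^{\nu/2}=e^{O(\nu)}$, we have $E\varrho^p=O(\nu^{p/2})$ for each fixed $p$. A Gaussian integral applied to \eqref{eq:density} gives
\begin{equation}\label{eq:mgf}
Ee^{\pm\theta(\imath(X_0;S)-\nu C_\infty)}=\Big(1-\frac{\theta^2\gamma}{1+\gamma}\Big)^{-\nu/2}\leq e^{\nu\theta^2},
\qquad\text{and}\qquad e^{\nu\theta^2-\theta\ell/3}=e^{-4t}\leq P^{-4}.
\end{equation}
Each word $x$ that is not sent satisfies $E[e^{\imath(x;S)}|X_0,S]=1$. The soft covering argument of \cite{hayashi}, which uses Jensen's inequality and $\log(1+y)\leq y^\theta/\theta$, then gives
\begin{equation}\label{eq:cover}
\nu C_\infty-I(B;S|\mathcal{C})=E\log\frac{\sum_{x\in\mathcal{C}}e^{\imath(x;S)}}{2^\ell J}
\leq E\log\Big(1+\frac{e^{\imath(X_0;S)}}{2^\ell J}\Big)\leq\frac{P^{-4}}{\theta}.
\end{equation}

\emph{The binary levels.} The relays first compute $\sum_jQ_j$ for the whole block, so that all know $\hat S=S-\sum_jE_j$. In each frame, $|S-\hat S|\leq K\sqrt\nu\,\eps/2$. Suppose that $B_1,\dots,B_{i-1}$ have been decoded, where $i\leq\ell$. The log-likelihood ratio of $B_i$ given $S=s$ is
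\[
\Lambda(s)=\log\sum_{x\in\mathcal{C}_1}e^{\langle x,s\rangle-\gamma|x|^2/2}-\log\sum_{x\in\mathcal{C}_0}e^{\langle x,s\rangle-\gamma|x|^2/2},
\]
where $\mathcal{C}_0$ and $\mathcal{C}_1$ are the words with the known prefix and next bit $0$ and $1$. The gradient of $\Lambda$ is a difference of two means of codewords, and its Hessian is a difference of two covariance matrices. Their norms are at most $2\varrho$ and $\varrho^2$. In one further round, covering all frames, the relays compute the integer sum in
\begin{equation}\label{eq:llr}
\hat\Lambda=\Lambda(\hat S)+\eps^2\sum_{j\in\cR}\big[\langle\nabla\Lambda(\hat S),E_j\rangle/\eps^2\big].
\end{equation}
By Taylor's theorem, $|\hat\Lambda-\Lambda(S)|=O((\varrho^2\nu+1)\eps^2)$.

The channel from $B_i$ to $\hat\Lambda$ is memoryless across frames, and conditioning on the $E_j$ does not change the posterior of $B_i$. The relative entropy between two binary laws with log-odds $\Lambda$ and $\hat\Lambda$ is at most $(\Lambda-\hat\Lambda)^2/8$, because the second derivative of $\log(1+e^y)$ is at most $1/4$. Bounding $H(B_i|\hat\Lambda)$ by the cross entropy of the law with log-odds $\hat\Lambda$, we see that every relay can decode level $i$ at rates up to
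\begin{equation}\label{eq:level}
I(B_i;\hat\Lambda)\geq I(B_i;S|B^{i-1},\mathcal{C})-\tfrac18E(\hat\Lambda-\Lambda(S))^2
\geq I(B_i;S|B^{i-1},\mathcal{C})-O(\nu^4\eps^4).
\end{equation}

\emph{The last level.} This level needs no further exchange. In each frame, the relays choose, among the $J$ remaining words, the one that maximizes $\langle x,\hat S\rangle-\gamma|x|^2/2$. By the moment bound on $\varrho$, we have $\varrho|S-\hat S|\leq1/2$ except with probability $O(P^{-4})$. In that case, an error requires a wrong word with $\imath(x;S)\geq\imath(X_0;S)-1$. By Markov's inequality, the union bound and \eqref{eq:mgf}, this has probability at most
\[
E\min\{1,Je^{1-\imath(X_0;S)}\}\leq(eJ)^\theta Ee^{-\theta\imath(X_0;S)}=O(P^{-4}).
\]
By Fano's inequality, the last outer code can have rate $\log J-O(\nu P^{-4})$, and $\log J\geq I(B_{\ell+1};S|B^\ell,\mathcal{C})$. Summing over the levels, using \eqref{eq:cover} and \eqref{eq:level}, and dividing by $\nu$, we achieve
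\[
C_\infty-O(\ell\nu^3\eps^4)-O(P^{-4})=C_\infty-O(P^{-2}\log^{11}P).
\]

\emph{The budget.} Computing $\hat S$ takes $\log(1/\eps)+O(1)$ nats per source symbol. The integer sum in \eqref{eq:llr} has magnitude at most $K(\varrho\sqrt\nu/\eps+1)$, a bound known to all relays. By the law of large numbers, each of the $\ell$ rounds takes at most $\log(1/\eps)+O(\log\nu)$ nats per frame. The total per source symbol is at most
\[
(1+12/t)\log(1/\eps)+O(1)\leq\tfrac12\log P-\log c+O(1),
\]
where the $O(1)$ does not depend on $c$. This is within the budget when $c$ is large enough. \done

\section{The Capacity Gap of the Gaussian Mesh Network}\label{sec:gap}
We can now state the main result.

\begin{thm}\label{thm:main}
Consider the network \eqref{eq:model}, with $K\geq2$ full-duplex relays, fixed positive gains that are reciprocal between relays, and no direct link. As $P\to\infty$:
\begin{enumerate}
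\item If $F$ is generic, then
\begin{equation}
C(P)=\tfrac12\log(1+\gamma)-\Theta\big(P^{-K/(K-1)}\big).
\end{equation}
This covers every $F$ for $K=2$, and Lebesgue almost every $F$ for $K\geq4$.
\item If $F$ factors, then $\Delta(P)=\Omega(P^{-2})$ and $\Delta(P)=O(P^{-2}\log^{11}P)$. This covers every $F$ for $K\leq3$.
\item If $F$ does not factor, then $\Delta(P)=\Omega(P^{-4/3})$ and $\Delta(P)=O(P^{-K/(K-1)})$.
\end{enumerate}
\end{thm}

\emph{Proof:} The bounds in parts 1 and 2 follow from Theorems~\ref{thm:converse}--\ref{thm:linear}. For $K=2$, we have $r=1=K/2$. For $K\geq4$, fix the partitions in the definition of a generic matrix. Then $F$ is generic whenever a certain polynomial in its entries is nonzero, namely
\begin{equation}\label{eq:poly}
\det F_{\cA\cB}\quad(K\text{ even}),\qquad(\sigma-\sigma')\det F_{\cA\cB}\det F_{\cA'\cB'}\quad(K\text{ odd}).
\end{equation}
Appendix~\ref{app:table} gives partitions and gains for which it is nonzero, so its zero set has measure zero.

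It remains to show that $r=1$ implies that $F$ factors. This is clear for $K=2$. For $K\geq3$, put $a_i^2=f_{ij}f_{ik}/f_{jk}$ with $i,j,k$ distinct. When $r=1$, we have $f_{ik}f_{jl}=f_{il}f_{jk}$ for all distinct $i,j,k,l$, so $a_i$ does not depend on the choice of $j,k$. Then $a_i^2a_j^2=f_{ij}^2$. Hence $F$ factors when $K\leq3$, and $r\geq2$ in part 3, whose bounds follow from Theorems~\ref{thm:converse} and~\ref{thm:divide}. \done

\begin{remark}
In the compress-and-forward strategy of \cite[Section 5]{ongmotani}, let $q_j$ be the variance of the quantization noise at relay $j$. The constraint for sending all descriptions to the destination implies $\sum_j\log(1+1/q_j)\leq\log P+O(1)$. So some $q_j$ is $\Omega(P^{-1/K})$, and the rate $\frac12\log(1+\sum_jg_j^2/(1+q_j))$ is $C_\infty-\Omega(P^{-1/K})$. To come within $\delta$ of $C_\infty$, that strategy needs relay power of order at least $\delta^{-K}$. For generic gains, the least power that suffices is of order $\delta^{-(K-1)/K}$.
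\end{remark}

\begin{remark}
Theorem~\ref{thm:main} also holds when node $d$ is removed and the destination is one of the $K$ powerful nodes, such as a gateway router. No link is then assumed to be absent. The strategies forward to that node instead, and the law $\mu'$ in Lemma~\ref{lem:one} preserves the law of $(M,Y_k)$ for every $k$.
\end{remark}

\section{The Effect of Relay Position}\label{sec:position}
The exponents in Theorem~\ref{thm:main} involve only the gains between the relays. Place the relays at distinct points of the plane, with distances $d_{ij}$, and keep the direct link blocked. The simplified path loss (SPL) model of \cite{ongmotani} has $f_{ij}^2\propto d_{ij}^{-\eta}$, and its modified path loss (MPL) model has $f_{ij}^2\propto(1+d_{ij})^{-\eta}$, where $\eta\geq2$. Table~\ref{tab:position} holds in both models, and is proved in Appendix~\ref{app:table}.

\begin{table}[ht]
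\caption{The gap to the cut-set bound for relays in the plane, in the SPL and MPL models.}
\label{tab:position}
\centering
\begin{tabular}{|c|l|c|}
\hline
Relays & Placement & $\Delta(P)$\\
\hline\hline
$2$ & any & $\Theta(P^{-2})$\\
$3$ & any & $P^{-2+o(1)}$\\
$4$ & corners and center of an equilateral triangle & $P^{-2+o(1)}$\\
$4$ & corners of a rectangle & $\Theta(P^{-4/3})$\\
$K\geq4$ & almost every placement & $\Theta(P^{-K/(K-1)})$\\
\hline
\end{tabular}
\end{table}

The exponent is thus discontinuous in the positions of the relays. Also, a fourth relay in general position raises $C_\infty$, but lowers the exponent with which it is approached from $2$ to $4/3$. These statements are asymptotic, and their constants depend on the placement.

\section{Conclusions}\label{sec:conclusions}
We studied a Gaussian mesh network of mutually connected relays with reciprocal gains and no direct link. We found the exponent with which its capacity approaches the cut-set bound for all gains when $K\leq4$, and for generic gains and gains that factor when $K\geq5$.

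Three questions remain open. For $K\geq5$ and the null set of matrices that neither factor nor are generic, we have only the exponents $K/(K-1)$ and $2r/(2r-1)$ as bounds. When $K\geq3$ and the gains factor, we do not know whether a logarithmic factor is needed. Finally, we have not determined the leading constants.

\appendix

\section{Proof of Table~\ref{tab:position}}\label{app:table}
The first two rows are contained in Theorem~\ref{thm:main}.

\textbf{Triangle and center:} Let $p$ be the gain along a side and $q$ the gain from a corner to the center. Then $F$ factors, with $a_j=\sqrt p$ at the corners and $a_j=q/\sqrt p$ at the center.

\textbf{Rectangle:} Let $p$ and $q$ be the gains along the sides, and $s<\min\{p,q\}$ the gain along a diagonal. The two partitions into opposite sides give the blocks
\[
\begin{pmatrix}p&s\\s&p\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}q&s\\s&q\end{pmatrix}.
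\]
Both are invertible, so $r=2$ and $F$ is generic.

\textbf{Almost every placement:} The placements of $K$ distinct points form a connected open subset of $\mathbb{R}^{2K}$, on which \eqref{eq:poly} is real analytic. It is enough to find one placement at which it is nonzero.

For even $K$, use $K/2$ pairs of relays, with unit distance within each pair, and put one relay of each pair in $\cA$. As the pairs move apart, $F_{\cA\cB}$ tends to a positive multiple of the identity.

For $K=5$, take a rectangle with $p\neq q$ and the two partitions above, and move the fifth relay $j$ to infinity. In both models, its four gains are $(1+o(1))\phi$ for a common $\phi>0$. By \eqref{eq:sigma},
\[
\sigma/\phi^2\to2/(p+s),\qquad\sigma'/\phi^2\to2/(q+s).
\]
So $\sigma\neq\sigma'$ once $j$ is far enough away.

For odd $K>5$, fix this placement and add $(K-5)/2$ pairs with unit distance within each pair, each split by both partitions. As these pairs move away from the five relays and from one another, both blocks tend to invertible matrices, and $\sigma$ and $\sigma'$ tend to their distinct values for the five relays. \done

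\end{document}
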